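\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,a4wide,parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Optimal scaling of Metropolis Adjusted Langevin Trajectories:\\ a short pathwise proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Riou-Durand and Vogrinc for the energy error of Metropolis Adjusted Langevin Trajectories (MALT). This theorem is the source of the $d^{1/4}$ scaling and of the $65\%$ tuning rule for that sampler. We show that, for each fixed Brownian path, the rescaled error of one coordinate is a convergent Riemann sum with an explicit bound. A time reversal identity then gives the limit of the characteristic function by dominated convergence. The proof needs no mean-square error analysis, no transition densities and no Lindeberg condition, and it treats zero and positive friction together. It also removes the original assumptions on the fourth derivative and the eighth moment, and corrects a sign in the formula for the limiting variance.
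\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Suppose that samples are wanted from a probability density $\Pi\propto e^{-\Phi}$ on $\R^d$, and that the gradient of the potential $\Phi$ can be evaluated. A natural source of proposals is the kinetic Langevin diffusion with friction $\gamma\ge0$, driven by a standard Brownian motion $W$:
\begin{equation}\label{eq:langevin}
\dd X_t=V_t\,\dd t,\qquad \dd V_t=-\nabla\Phi(X_t)\,\dd t-\gamma V_t\,\dd t+\sqrt{2\gamma}\,\dd W_t.
\end{equation}
The MALT sampler of Riou-Durand and Vogrinc \cite{RV} integrates \eqref{eq:langevin} up to time $T$ with step-size $h$. It accepts the endpoint with probability $1\wedge e^{-\Delta}$, where $\Delta$ is the accumulated energy error. The case $\gamma=0$ is Hamiltonian Monte Carlo (HMC). The main theorem on MALT, \cite[Theorem 1]{RV}, says that for product targets and $h=\ell d^{-1/4}$ the error $\Delta$ is asymptotically Gaussian, with mean equal to half its variance.

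Limits of this kind have a long history; see \cite{RGG} for the random walk sampler, \cite{RR} for overdamped Langevin proposals, and \cite{Beskos,BSS} for HMC. A general theorem for Metropolis--Hastings ratios is given in \cite{VK}, and a unified treatment of deterministic reversible integrators in \cite{DSZ}. Both take control of the error of one coordinate as a hypothesis. For MALT, obtaining this control is most of the work, because the trajectory is random and its number of steps diverges.

For $\gamma>0$, the only proof we know is the original one, in \cite[Appendices B.1 and C.1--C.3]{RV}. It derives a strong convergence rate from local error estimates and a general mean-square convergence theorem; see \cite[Theorem 1.1]{MT}. It then propagates eighth moments along the scheme, and interpolates between the two bounds to control several Taylor remainders. A symmetry of $\Delta$ is obtained from the transition densities of \cite{BVE}, with a separate argument for $\gamma=0$. Finally, a Lindeberg-type condition is checked in order to apply \cite[Theorem 8]{VK}.

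Our proof uses none of these results. The noise in \eqref{eq:langevin} is additive and no rate of convergence is needed, so we can fix the Brownian path and argue as for an ordinary differential equation. We proceed in the following order.
\begin{itemize}
\item Section \ref{sec:malt} defines the energy error and states its symmetry. This comes from one change of variables, valid for every $\gamma\ge0$.
\item Section \ref{sec:scaling} states the limit theorem, under weaker assumptions than in \cite{RV}, and the pathwise limit on which it rests.
\item Section \ref{sec:discussion} comments on the method and its scope.
\end{itemize}
Appendix \ref{app:notations} lists the symbols. Appendices \ref{app:symmetry} and \ref{app:scaling} contain the entire proof. Appendix \ref{app:additional}, which the proof does not use, justifies two corrections to \cite{RV}.

\section{Langevin trajectories and their energy error}\label{sec:malt}

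Let $\Phi\in C^2(\R^d)$, $\gamma\ge0$, $0<h\le T$ and $L\triangleq\lfloor T/h\rfloor$. A leapfrog step sends $(x,v)$ to $(y,w)$, where
\begin{equation}\label{eq:leapfrog}
u=v-\tfrac h2\nabla\Phi(x),\qquad y=x+hu,\qquad w=u-\tfrac h2\nabla\Phi(y).
\end{equation}
Writing $v$ and $w$ in terms of $u=(y-x)/h$ shows that this step changes the energy $\Phi(x)+|v|^2/2$ by
\begin{equation}\label{eq:local}
\mathcal E_h(x,y)\triangleq\Phi(y)-\Phi(x)-\frac12(y-x)^\top\big(\nabla\Phi(x)+\nabla\Phi(y)\big)+\frac{h^2}{8}\big(|\nabla\Phi(y)|^2-|\nabla\Phi(x)|^2\big).
\end{equation}
At stationarity, MALT draws $(x_0,v_0)\sim\Pi\otimes\mathcal N(0,I_d)$ and performs $L$ leapfrog steps. Before and after each step it refreshes the velocity by $v\leftarrow e^{-\gamma h/2}v+\sqrt{1-e^{-\gamma h}}\,\xi$, with a new standard Gaussian vector $\xi$. This is the OBABO scheme. If $x_0,\dots,x_L$ are the positions visited, the total energy error is
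\[
\Delta\triangleq\sum_{i=0}^{L-1}\mathcal E_h(x_i,x_{i+1}).
\]

Only the law of the positions matters here. The first refreshment preserves the initial law, the last one affects no position, and two consecutive refreshments merge into one. From now on we therefore take the trajectory to consist of $L$ leapfrog steps separated by the $L-1$ updates
\begin{equation}\label{eq:refresh}
v\leftarrow av+b\xi_i,\qquad a\triangleq e^{-\gamma h},\qquad b\triangleq\sqrt{1-a^2},
\end{equation}
where $\xi_1,\dots,\xi_{L-1}$ are standard Gaussian, independent of each other and of $(x_0,v_0)$.

\begin{proposition}\label{prop:symmetry}
For every bounded, odd, measurable function $f:\R\to\R$,
\[
\E[f(\Delta)]=\E[f(\Delta)\tanh(\Delta/2)].
\]
\end{proposition}

We prove this in Appendix \ref{app:symmetry} by writing the whole trajectory as a volume preserving involution. The identity is a form of the reversal symmetry used in \cite[Lemma 3.3]{Beskos}, \cite[Proposition 3]{VK} and \cite[Appendix C.1]{RV}. We borrow the bounded weight $\tanh(\Delta/2)$ from the literature on fluctuation theorems; see \cite{MK,Salazar}. Adding the noise to the state is also a known device; see \cite{ALL} for involutions, and \cite{AR} for refreshments written as orthogonal maps.

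\section{Scaling limit for isotropic targets}\label{sec:scaling}

We now let the dimension grow, for targets whose coordinates are independent and identically distributed.

\begin{assumption}\label{ass:product}
We have $\Phi(x)=\sum_{j=1}^d\phi(x(j))$, where $\phi\in C^3(\R)$ does not depend on $d$, $\int e^{-\phi}=1$, and $|\phi''|,|\phi'''|\le M$ for some constant $M$.
\end{assumption}

The condition $\int e^{-\phi}=1$ only fixes an additive constant. In \cite{RV} it is also required that $\phi\in C^4$ with bounded fourth derivative, and that $\int x^8e^{-\phi(x)}\dd x<\infty$.

Let $(X_t,V_t)$ solve \eqref{eq:langevin} in dimension one with potential $\phi$, from $(X_0,V_0)\sim e^{-\phi}\otimes\mathcal N(0,1)$ independent of $W$. Define
\begin{equation}\label{eq:S}
S(x,v)\triangleq\frac14v\,\phi'(x)\phi''(x)-\frac1{12}v^3\phi'''(x),\qquad
\Sigma\triangleq\E\bigg[\Big(\int_0^TS(X_t,V_t)\,\dd t\Big)^2\bigg].
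\end{equation}

\begin{theorem}\label{thm:clt}
Fix $T,\ell>0$ and $\gamma\ge0$, and let $h=\ell d^{-1/4}$. Under Assumption \ref{ass:product}, the constant $\Sigma$ is finite and
\[
\Delta\ \Rightarrow\ \mathcal N\Big(\frac12\ell^4\Sigma,\ \ell^4\Sigma\Big)\qquad\text{as }d\to\infty.
\]
\end{theorem}

This is \cite[Theorem 1]{RV}, with weaker hypotheses and one necessary correction. In that statement the two terms of $S$ are added, which traces back to a change of sign in the last term of \eqref{eq:local} when it is restated in \cite[Appendix C.1]{RV}. The sign in \eqref{eq:S} agrees with the one-step expansion in \cite[Eq.~12]{DSZ}, and Appendix \ref{app:sign} gives a target for which the other sign yields the wrong variance.

The tuning rule is unaffected. Since $s\mapsto1\wedge e^{-s}$ is bounded and continuous, the mean acceptance rate tends to $2\Psi(-\ell^2\sqrt\Sigma/2)$, where $\Psi$ is the standard Gaussian distribution function. Maximizing $\ell$ times this limit leads to the rate $0.651$ whatever the value of $\Sigma>0$; see \cite[Section 4]{Beskos}.

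Appendix \ref{app:theorem} deduces the theorem from Proposition \ref{prop:symmetry} and the following statement about a single coordinate. We write $\Delta_h$ for the energy error in dimension one, with potential $\phi$ and step-size $h$.

\begin{proposition}\label{prop:pathwise}
Under Assumption \ref{ass:product}, the variables $\Delta_h$, $0<h\le T$, can be constructed from $(X_0,V_0,W)$ so that, almost surely,
\[
\lim_{h\to0}\frac{\Delta_h}{h^2}=\int_0^TS(X_t,V_t)\,\dd t\qquad\text{and}\qquad\sup_{0<h\le T}\frac{|\Delta_h|}{h^2}\le D,
\]
for a random variable $D$ with $\E[D^2]<\infty$.
\end{proposition}

These two properties are the analogues of \cite[Conditions 3.1 and 3.2]{Beskos} for HMC, with the Brownian path counted as part of the initial condition. We verify them in Appendix \ref{app:pathwise}. The proof subtracts an Ornstein--Uhlenbeck process, as is customary in the pathwise analysis of stochastic equations (see \cite{JKN}), and then follows Peano's compactness argument for Euler polygons. As in \cite{RV}, the function $S$ comes from expanding \eqref{eq:local} in $y-x$.

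\section{Discussion}\label{sec:discussion}

Two choices make the proof short. First, one random variable bounds all the numerical velocities, for all step-sizes at once. This bound supplies both the compactness of the trajectories and the domination of the energy error, so the distance between the scheme and the diffusion is never estimated. Second, time reversal is applied directly to the characteristic function. Its imaginary part is then visibly of second order in $\Delta_h$, with a bounded coefficient, and the mean of $\Delta_h$ needs no separate study. This step applies to any reversible, volume preserving integrator with identically distributed coordinates. It needs two moments of the dominating variable, where \cite[Condition 2]{DSZ} asks for three.

The argument gives no rate of convergence, so it does not recover the strong error bound of \cite[Proposition 1]{RV}. We also do not reprove \cite[Theorem 2]{RV}, an independent statement about continuous time Randomized HMC. Its Wasserstein bound in fact fails as stated for full refreshments; see Appendix \ref{app:rhmc}.

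\appendix

\section{Table of notations}\label{app:notations}

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|l|}
\hline
\textbf{Notation}&\textbf{Section}&\textbf{Definition}\\
\hline
$\gamma,\ T,\ h$&1&Friction, duration of a trajectory, step-size\\
$L$&2&The integer $\lfloor T/h\rfloor$\\
$\mathcal E_h,\ \Delta$&2&Energy errors of one step and of $L$ steps\\
$a,\ b$&2&Coefficients of the refreshment \eqref{eq:refresh}\\
$\phi,\ M$&3&Potential of one coordinate, bound on $|\phi''|$ and $|\phi'''|$\\
$S,\ \Sigma$&3&Integrand and variance constant in \eqref{eq:S}\\
$\Delta_h$&3&Energy error of one coordinate\\
$U$&C&Ornstein--Uhlenbeck process driven by $W$\\
$u_i,\ R$&C&Velocities $(x_{i+1}-x_i)/h$, and their common bound\\
\hline
\end{tabular}
\end{center}

\section{Proofs of Section \ref{sec:malt}}\label{app:symmetry}

\subsection{Proof of Proposition \ref{prop:symmetry}}

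The trajectory is a function of $(x_0,v_0,\xi_1,\dots,\xi_{L-1})$. This vector has density proportional to $e^{-H}$, where
\[
H(\omega)\triangleq\Phi(x)+\frac12|v|^2+\frac12\sum_{i=1}^{L-1}|\xi_i|^2,\qquad\omega=(x,v,\xi_1,\dots,\xi_{L-1}).
\]
Consider the following maps of $\omega$, each leaving the other entries fixed.
\begin{itemize}
\item $F$ replaces $(x,v)$ by $(y,-w)$, with $(y,w)$ as in \eqref{eq:leapfrog}.
\item $O_i$ replaces $(v,\xi_i)$ by $(-av+b\xi_i,\ bv+a\xi_i)$.
\item $J$ reverses the order of $\xi_1,\dots,\xi_{L-1}$.
\end{itemize}
All of them are volume preserving involutions. Indeed, $F$ consists of three shears and a sign change, and the leapfrog step sends $(y,-w)$ to $(x,-v)$. The maps $O_i$ and $J$ are symmetric and orthogonal, and they also preserve $H$.

The composition $K\triangleq FO_{L-1}F\cdots O_1F$ runs the trajectory, since the minus sign in $O_i$ cancels the one in $F$. Along the way $H$ changes only at the factors $F$, each time by the local error \eqref{eq:local}. Hence $\Delta=H\circ K-H$. Moreover $JFJ=F$ and $JO_iJ=O_{L-i}$, so $JKJ$ is the same composition read backwards, which is $K^{-1}$. Thus $G\triangleq JK$ is a volume preserving involution with $\Delta=H\circ G-H$.

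Since $1-\tanh(s/2)=2/(1+e^s)$, we obtain
\[
\E\big[f(\Delta)\big(1-\tanh(\Delta/2)\big)\big]=\frac{2}{\int e^{-H}}\int\frac{f\big(H(G\omega)-H(\omega)\big)}{e^{H(\omega)}+e^{H(G\omega)}}\,\dd\omega.
\]
The integral converges absolutely, and the substitution $\omega\mapsto G\omega$ changes its sign. It is therefore zero.\qed

\section{Proofs of Section \ref{sec:scaling}}\label{app:scaling}

\subsection{Proof of Theorem \ref{thm:clt}}\label{app:theorem}

Fix $\tau\in\R$. The function
\[
g(s)\triangleq\frac{\cos(\tau s)-1+\ii\sin(\tau s)\tanh(s/2)}{s^2},\qquad g(0)\triangleq\frac{\ii\tau-\tau^2}{2},
\]
is continuous and bounded on $\R$. Proposition \ref{prop:symmetry} with $f(s)=\sin(\tau s)$ gives $\E[e^{\ii\tau\Delta_h}]-1=\E[\Delta_h^2\,g(\Delta_h)]$. Since $d=\ell^4h^{-4}$, Proposition \ref{prop:pathwise} and dominated convergence show that $\Sigma\le\E[D^2]<\infty$ and
\[
z_d\triangleq d\,\big(\E[e^{\ii\tau\Delta_h}]-1\big)=\ell^4\,\E\Big[\Big(\frac{\Delta_h}{h^2}\Big)^2g(\Delta_h)\Big]\ \longrightarrow\ \ell^4\Sigma\,g(0).
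\]
For a product target, $\Delta$ is a sum of $d$ independent copies of $\Delta_h$. Therefore
\[
\E[e^{\ii\tau\Delta}]=\Big(1+\frac{z_d}{d}\Big)^d\ \longrightarrow\ \exp\Big\{\frac{\ell^4\Sigma}{2}\,(\ii\tau-\tau^2)\Big\}.
\]
This is the characteristic function of $\mathcal N(\ell^4\Sigma/2,\ell^4\Sigma)$, and L\'evy's continuity theorem concludes the proof.\qed

\subsection{Proof of Proposition \ref{prop:pathwise}}\label{app:pathwise}

\emph{Construction.} Let $U_t\triangleq e^{-\gamma t}\big(V_0+\sqrt{2\gamma}\int_0^te^{\gamma s}\dd W_s\big)$, a process with continuous paths. Variation of constants turns \eqref{eq:langevin} into
\begin{equation}\label{eq:continuous}
X_t=X_0+\int_0^tV_s\,\dd s,\qquad V_t=U_t-\int_0^te^{-\gamma(t-s)}\phi'(X_s)\,\dd s.
\end{equation}
For given $X_0$ and $U$, this system has only one continuous solution on $[0,T]$. Indeed, two solutions satisfy $|X_t-\tilde X_t|\le MT\int_0^t|X_s-\tilde X_s|\,\dd s$, and Gr\"onwall's inequality applies.

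The variables $U_{ih}-aU_{(i-1)h}$ are independent, with law $\mathcal N(0,b^2)$, and independent of $(X_0,V_0)$. We use them as the noises $b\xi_i$ in \eqref{eq:refresh}, and start the scheme at $(X_0,V_0)$. By \eqref{eq:leapfrog}, the velocities $u_i\triangleq(x_{i+1}-x_i)/h$ satisfy $u_0=U_0-\frac h2\phi'(x_0)$ and
\[
u_i=a\big(u_{i-1}-\tfrac h2\phi'(x_i)\big)+\big(U_{ih}-aU_{(i-1)h}\big)-\tfrac h2\phi'(x_i),\qquad1\le i<L.
\]
Solving for $u_i-U_{ih}$ gives, with $c_0=1/2$ and $c_j=(1+a)/2$ for $j\ge1$,
\begin{equation}\label{eq:discrete}
u_i=U_{ih}-h\sum_{j=0}^ic_j\,e^{-\gamma(i-j)h}\phi'(x_j),\qquad0\le i<L.
\end{equation}
We fix a sample path until the last step of the proof.

\emph{A uniform bound.} Put $A\triangleq\sup_{t\le T}|U_t|+T|\phi'(X_0)|$. Since $|\phi'(x_j)|\le|\phi'(X_0)|+Mh\sum_{k<j}|u_k|$ and $(i+1)h\le T$, equation \eqref{eq:discrete} gives $|u_i|\le A+MTh\sum_{k<i}|u_k|$. By induction,
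\[
|u_i|\le A(1+MTh)^i\le R\triangleq Ae^{MT^2}.
\]

\emph{Convergence of the trajectory.} Let $u^h(t)\triangleq u_{\lfloor t/h\rfloor}$ for $t<Lh$, and $u^h(t)\triangleq0$ for $Lh\le t\le T$. The functions $x^h(t)\triangleq X_0+\int_0^tu^h(s)\,\dd s$ are $R$-Lipschitz, and $x^h(ih)=x_i$. By the Arzel\`a--Ascoli theorem, every sequence $h\to0$ has a subsequence along which $x^h$ converges uniformly to some continuous $\tilde X$. Along it, $\max_j|\phi'(x_j)-\phi'(\tilde X_{jh})|\to0$ and $(1+a)/2\to1$, so the last term of \eqref{eq:discrete} is a Riemann sum up to $o(1)$. Hence, for every $t<T$,
\[
u^h(t)\ \longrightarrow\ \tilde V_t\triangleq U_t-\int_0^te^{-\gamma(t-s)}\phi'(\tilde X_s)\,\dd s.
\]
Bounded convergence gives $\tilde X_t=X_0+\int_0^t\tilde V_s\,\dd s$. So $(\tilde X,\tilde V)$ solves \eqref{eq:continuous} and equals $(X,V)$. As the limit does not depend on the subsequence, $(x^h(t),u^h(t))\to(X_t,V_t)$ as $h\to0$, for every $t<T$.

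\emph{Convergence of the energy error.} In \eqref{eq:local}, the expression $\phi(y)-\phi(x)-\frac12(y-x)(\phi'(x)+\phi'(y))$ is the error of the trapezoidal rule for $\int_x^y\phi'$. It equals $-\frac1{12}(y-x)^3\phi'''(\zeta)$ for some $\zeta$ between $x$ and $y$. Applying the mean value theorem to $(\phi')^2$ in the remaining term, we find points $\zeta_i,\zeta_i'$ between $x_i$ and $x_{i+1}$ such that
\[
\mathcal E_h(x_i,x_{i+1})=h^3s_i,\qquad s_i\triangleq\frac14u_i\,\phi'(\zeta_i')\phi''(\zeta_i')-\frac1{12}u_i^3\,\phi'''(\zeta_i).
\]
Consequently
\[
\frac{\Delta_h}{h^2}=\int_0^{Lh}s_{\lfloor t/h\rfloor}\,\dd t.
\]
For $i=\lfloor t/h\rfloor<L$, both points lie within $Rh$ of $x^h(t)$. The integrand therefore tends to $S(X_t,V_t)$ for every $t<T$. Also $|\phi'(\zeta_i')|\le|\phi'(X_0)|+MRT\le(1+MT^2)R/T$, so that
\[
T|s_i|\le D\triangleq\frac M4(1+MT^2)R^2+\frac{MT}{12}R^3.
\]
This gives $|\Delta_h|/h^2\le D$, and the claimed limit follows by bounded convergence.

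\emph{Integrability.} It remains to show that $\E[A^6]<\infty$. The variable $\sup_{t\le T}|U_t|$ has a sixth moment by Doob's inequality for the Gaussian martingale $e^{\gamma t}U_t$. Under the moment assumption of \cite{RV}, so does $\phi'(X_0)$, because $\phi'$ is Lipschitz.

That assumption can be dropped as follows. Since $e^{-\phi}$ is integrable, there are points $p\to-\infty$ and $q\to+\infty$ with $\phi'(p)\le0\le\phi'(q)$. Integration by parts and H\"older's inequality give
\[
I\triangleq\int_p^q(\phi')^6e^{-\phi}=\Big[-(\phi')^5e^{-\phi}\Big]_p^q+5\int_p^q(\phi')^4\phi''e^{-\phi}\le5M\,I^{2/3}.
\]
Hence $I\le(5M)^3$, and in the limit $\E[\phi'(X_0)^6]\le(5M)^3$.\qed

\section{Additional proofs}\label{app:additional}

\subsection{The sign in the limiting variance}\label{app:sign}

Let $S_+$ and $\Sigma_+$ be defined as in \eqref{eq:S}, but with the plus sign printed in \cite{RV}. Take $\phi(x)=x^2/2+\epsilon\cos x$ up to a constant, which satisfies the assumptions of \cite[Theorem 1]{RV}. The processes $S(X_t,V_t)$ and $S_+(X_t,V_t)$ are stationary, with continuous paths and finite fourth moments, so they are continuous in mean square. With $Z\sim\mathcal N(0,1)$, it follows that
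\[
\lim_{T\to0}\frac{\Sigma_+-\Sigma}{T^2}=\E\big[(S_+^2-S^2)(X_0,V_0)\big]=\frac14\E\big[(\phi'\phi''\phi''')(X_0)\big]=\frac\epsilon4\,\E[Z\sin Z]+O(\epsilon^2).
\]
Since $\E[Z\sin Z]=e^{-1/2}$, we have $\Sigma_+\ne\Sigma$ for a small $\epsilon>0$ and all sufficiently small $T$.

\subsection{The Wasserstein bound for Randomized HMC}\label{app:rhmc}

Take $\Pi=\mathcal N(0,1)$. In this subsection $(X_t,V_t)$ follows Hamiltonian dynamics, with the velocity redrawn from $\mathcal N(0,1)$ at rate $\lambda=2\sqrt2$. Start from $X_0=x$ and $V_0\sim\mathcal N(0,1)$. Then \cite[Theorem 2]{RV}, with $m=M=1$ and $\alpha=0$, asserts that
\[
W_2(\mathrm{Law}(X_t),\Pi)\le1.56\,e^{-t/\lambda}\sqrt{x^2+1}.
\]
The moments $(\E X_t^2-1,\ \E X_tV_t,\ \E V_t^2-1)$ equal $(x^2-1)(k_1,k_2,k_3)(t)$, where
\[
k_1'=2k_2,\qquad k_2'=k_3-k_1-\lambda k_2,\qquad k_3'=-2k_2-\lambda k_3,\qquad(k_1,k_2,k_3)(0)=(1,0,0).
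\]
The Wasserstein distance is at least $(\E X_t^2)^{1/2}-1$, so letting $x\to\infty$ would give $0\le k_1(t)\le1.56^2e^{-2t/\lambda}$. The Laplace transform of $k_1$ would then be analytic on $\operatorname{Re}z>-2/\lambda$. But the linear system shows that this transform is
\[
\frac{(z+\lambda)^2+2}{z(z+\lambda)^2+4z+2\lambda}.
\]
The denominator equals $2\lambda$ at $z=0$ and $-8/\lambda^3$ at $z=-2/\lambda$, while the numerator is positive on $\R$. So there is a pole in $(-2/\lambda,0)$, a contradiction.

\end{document}
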